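# How Many Quantiles Should Conformal Interquantile Regression Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy form of Conformal Interquantile Regression (CIR) cuts the response axis into $T$ bins at fitted quantiles, starts from the narrowest bin, and repeatedly adds the narrower neighbor. With exact quantiles of a unimodal density $f$, it approaches the shortest interval as $T$ grows. We determine what happens when the quantiles are estimated, measuring regret by the coverage that sliding the interval would gain. For a black box with quantile error $\delta$, the worst-case regret has order $\min\{1,1/T+T\delta\}$. For empirical quantiles of about $n$ observations, it has order
$$\frac1T+\frac Tn+\sqrt{\frac{T}{n\log T}}.$$
The best choice is therefore $T\asymp(n\log n)^{1/3}$, and no other starting bin improves the resulting rate. At a fixed smooth density, the endpoints have a logistic limit law when $n^{1/3}\ll T\ll n$. With a fixed number $m$ of observations per bin, the method is inconsistent. It converges to the shortest interval of the target coverage that contains a random point with density proportional to $f^{m+1}$.

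## 1 Introduction

Conformal prediction turns a fitted model into prediction intervals that are valid in finite samples. Validity needs only exchangeable data and a nested family of candidate intervals. The length of the output depends on how that family is built.

Conformalized quantile regression (Romano, Patterson, and Candès 2019) builds it from two quantiles. Conformal histogram regression (CHR; Sesia and Romano 2021) searches an estimated histogram and so adapts to skewness. Guo, Luo, and Zhou (2026) proposed CIR and its refinement CIR+ to adapt in the same way at a much lower cost. Their scores come from a greedy rule that grows an interval one interquantile bin at a time.

The case for this rule rests on taking the number $T$ of bins to be large. However, the rule compares bin widths, and a difference of two nearby quantiles can be mostly noise even when both quantiles are accurate. We ask how fine the grid can be before this matters, and what the rule converges to beyond that point.

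Our answer separates three sources of error. A *coarse grid* cannot place the endpoints accurately. A *false seed* is a tail bin that is narrowest by chance, and it stays in every later interval. A *blocking bin* is an interior bin that is wide by chance, and it halts growth on its side. With $m=n/T$ observations per bin, the three together cost
$$\frac1T+\frac1m+\frac1{\sqrt{m\log T}}$$
in the worst case over unimodal densities, with matching upper and lower bounds. The best attainable regret is $(n\log n)^{-1/3}$. By comparison, the shortest run of consecutive bins has regret $O(n^{-1/2})$ on any sufficiently fine grid. We also derive limit laws at a fixed density.

Section 2 reviews earlier work, and Section 3 defines the procedure and its regret. Section 4 states the results, Section 5 works out examples, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Related Work

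Guo, Luo, and Zhou (2026) describe both the greedy rule and the shortest run of $k$ bins. Their asymptotic argument assumes that the fitted shortest runs are nested. The length guarantee for CHR similarly assumes that the fitted histogram is unimodal (Sesia and Romano 2021, Assumption 5). We make no assumption on the shape of the fit.

Manokhin (2026) observed that the released CIR code calibrates with greedy intervals but predicts with shortest runs, which can lose coverage. His implementation restores validity by using greedy intervals in both steps, and that is the version studied here. The same growth rule appears in ordinal classification (Lu, Angelopoulos, and Pomerantz 2022), where Zhang et al. (2025) point out that it lacks an optimality guarantee. Luo and Zhou (2025) and Li (2026) study unions of interquantile bins that need not be contiguous.

Our regret is the coverage slack used by Gao et al. (2025), who obtain nearly root-$n$ slack by global optimization at a prescribed level. The empirical shortest interval is classical: its length converges at the root-$n$ rate (Grübel 1988) and its location at the cube-root rate (Kim and Pollard 1990). We know of no earlier rate or limit law for the greedy interval.

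Greedy growth is invasion percolation (Wilkinson and Willemsen 1983) on a path. Our proofs use the gamma representation of spacings (Pyke 1965) and standard extreme-value arguments. Weiss (1959) and Deheuvels (1984) study extreme spacings under nonuniform densities. For $m=1$, the limit law of the starting bin is known (Kanagawa, Mochizuki, and Tanaka 1992; see also arXiv:2612.16355).

## 3 The Method

### 3.1 Problem Setup

Fix a feature value $x$ and drop it from the notation. Let $P$, $F$, $f$ and $Q$ be the law, distribution function, density and quantile function of $Y\mid X=x$. The target coverage is $\tau=1-\alpha$.

A model fitted on training data supplies quantiles $\hat q_0<\dots<\hat q_T$. Bin $t$ is $I_t=(\hat q_{t-1},\hat q_t]$. Write
$$w_t=|I_t|,\qquad V_t=F(\hat q_t),\qquad p_t=V_t-V_{t-1},\qquad \Delta=\max_{0\le t\le T}|V_t-t/T|.$$
Thus $p_t$ is the true probability of a bin and $\Delta$ is the quantile error. A *run* is a set of consecutive bins.

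The *regret* of an interval $C$ is
$$R(C)=\sup_{y\in\mathbb R}P(C+y)-P(C).$$
Every interval with probability above $P(C)+R(C)$ is longer than $C$. Regret is therefore a scale-free measure of excess length.

### 3.2 Greedy Conformal Interquantile Regression

> **Algorithm 1: Greedy CIR**
>
> 1. For each feature value, let the *seed* $s$ index a narrowest bin, and set $C_1=I_s$.
> 2. Form $C_{k+1}$ by adding to $C_k$ its narrower adjacent bin, or the only adjacent bin at a boundary. Break ties arbitrarily, and set $C_{T+1}=\mathbb R$.
> 3. Give each calibration pair the score $\min\{k:Y_i\in C_k(X_i)\}$.
> 4. Let $\hat k$ be the $\lceil\tau(1+|\mathcal I_{\rm cal}|)\rceil$-th smallest score, or $T+1$ if there are too few scores. Output $C_{\hat k}$.

For $k\le T$, write $C_k=(\hat q_{l_k},\hat q_{l_k+k}]$. The family is nested, so the output has marginal coverage at least $\tau$ under exchangeability (Gupta, Kuchibhotla, and Ramdas 2022). The greedy form of CIR+ outputs $C_{\hat k}$ or $C_{\hat k-1}$, and the results of Section 4 apply to it as well.

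Calibration is insensitive to noise in the widths. For i.i.d. calibration data, the bound $|P(C_k)-k/T|\le2\Delta$ and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality give
$$\hat k/T=\tau+O_p\big(T^{-1}+\mathbb E_X\Delta(X)+|\mathcal I_{\rm cal}|^{-1/2}\big).\tag{1}$$

The shortest run $C_k^{\rm sh}$ of $k$ bins is also insensitive to this noise. Any translate of it contains at most $k$ whole bins, so it has probability at most $(k+2)/T+2\Delta$. Hence
$$R(C_k^{\rm sh})\le 2/T+4\Delta.\tag{2}$$
Shortest runs need not be nested, but (2) is a useful benchmark.

## 4 Theoretical Results

We use the following assumptions, adding them as they are needed.

1. **(Unimodality)** $f(y')\ge\min\{f(y),f(y'')\}$ whenever $y<y'<y''$.
2. **(Empirical quantiles)** For an integer $m\ge1$ and $n=mT$, the value $\hat q_t$ is the $(tm+1)$-th smallest of $n+1$ independent draws from $f$.
3. **(Regularity)** The function $\phi=f\circ Q$ extends continuously to $[0,1]$, and is strictly increasing and then strictly decreasing. There are $0<u_-<u_+<1$ with $u_+-u_-=\tau$ and $\phi(u_-)=\phi(u_+)=\lambda$. The density is continuously differentiable near $y_\pm=Q(u_\pm)$, with
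$$a=f'(y_-)/\lambda^2>0,\qquad b=-f'(y_+)/\lambda^2>0.$$
4. **(Calibration)** $\hat k/T=\tau+O_p(T^{-1}+n^{-1/2})$.

Assumption 2 describes quantile regression with a categorical feature, or within a cell of a fixed partition. By (1), Assumption 4 then holds if there are finitely many cells and all sample sizes are comparable. Under Assumption 3, the oracle interval is $[y_-,y_+]$.

For lower bounds, fix $\beta\in(0,1/4)$ and put
$$\mathcal K=\{k:\ \tfrac12+\beta\le k/T\le1-\beta\}.$$
We prove them for all $k\in\mathcal K$ simultaneously, so they hold however $k$ is calibrated within this range. In Theorems 4.1 and 4.2, $T_0$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\beta$.

The first result covers any fitted model. With $W$ ranging over runs of $j$ bins, define
$$\mu_j=\min_W\max_{t\in W}p_t,\qquad \nu_j=\max_W\min_{t\in W}p_t.$$
As $j$ grows, $\mu_j$ increases to $\mu_T=\max_tp_t$ and $\nu_j$ decreases to $\nu_T=\min_tp_t$.

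**Theorem 4.1 (Black-box).** *Under Assumption 1, if every $p_t>0$, then*
$$\max_{k\le T}R(C_k)\le\frac3T+9\Delta+\sum_{j=1}^T(\mu_T-\mu_j)+\frac1T\sum_{j=1}^T\Big(1-\frac{\nu_T}{\nu_j}\Big).\tag{3}$$
*For $T\ge T_0$ and $\delta\ge0$, with suprema over unimodal $f$ and grids satisfying $\Delta\le\delta$,*
$$\sup\,\max_{k\le T}R(C_k)\ \asymp\ \sup\,\min_{k\in\mathcal K}R(C_k)\ \asymp\ \min\{1,\ 1/T+T\delta\}.\tag{4}$$

*Proof of the upper bound in (4).* If $T\delta\ge1/2$, use $R\le1$. Otherwise $|p_t-1/T|\le2\delta<1/T$ for every $t$. Each of the last two terms of (3) is then at most $4T\delta$. ∎

The appendix proves (3) and the lower bound. Compared with (2), greedy growth multiplies the quantile error by $T$. The asymptotic analysis of Guo, Luo, and Zhou takes $T$ to be the reciprocal of the quantile error. At that scale, (4) shows that consistency and unimodality do not make the greedy interval asymptotically shortest.

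Sampling error is milder than adversarial error. The next theorem gives its exact order.

**Theorem 4.2 (Finite-sample).** *Under Assumption 2, for all $m\ge1$ and $T\ge T_0$, with suprema over unimodal $f$,*
$$\sup_f\mathbb E\max_{k\le T}R(C_k)\ \asymp\ \sup_f\mathbb E\min_{k\in\mathcal K}R(C_k)\ \asymp\ \frac1T+\frac1m+\frac1{\sqrt{m\log T}}.\tag{5}$$
*Moreover, if $C_k^{(s)}$ denotes the interval grown from an arbitrary bin $s$, then*
$$\sup_f\mathbb E\min_{s\le T}\min_{k\in\mathcal K}R(C_k^{(s)})\ \gtrsim\ (n\log n)^{-1/3}.\tag{6}$$

The rate in (5) tends to zero exactly when $T\to\infty$ and $T/n\to0$. Its smallest order is $(n\log n)^{-1/3}$, attained at $T\asymp(n\log n)^{1/3}$. By (6), even a seed chosen with knowledge of both $f$ and the data cannot improve this order. In contrast, (2) gives expected regret $O(n^{-1/2})$ for every $T\ge\sqrt n$.

The densities that attain these lower bounds vary with $n$. We now fix the density. Let $\hat u=V_{l_{\hat k}}$ be the probability to the left of the output interval. Its oracle value is $u_-$.

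**Theorem 4.3 (Infinite-sample).** *Let Assumptions 1–4 hold and let $T\to\infty$.*

*(a) If $T=O(n^{1/3})$, then $\hat u-u_-=O_p(1/T)$ and $R(C_{\hat k})=O_p(T^{-2})$.*

*(b) Suppose $T/n^{1/3}\to\infty$ and $m\to\infty$. Define $\theta>0$ by*
$$\theta-m\log(1+\theta/m)=\log(T/\sqrt m),$$
*and let $\Lambda$ have distribution function $1/(1+e^{-z})$. Then*
$$(a+b)\,\theta\,(\hat u-u_-)\Rightarrow\Lambda+\log\frac ba,\qquad 2(a+b)\,\theta^2R(C_{\hat k})\Rightarrow\Big(\Lambda+\log\frac ba\Big)^2.$$

*(c) If $m$ is fixed, then the endpoints of $C_{\hat k}$ converge in law to those of the shortest closed interval of probability $\tau$ that contains $\xi$, where $\xi$ has density $f^{m+1}/\int f^{m+1}$. The limit is strictly longer than the oracle interval with probability*
$$\pi_m=\frac{\int_{\mathbb R\setminus[y_-,y_+]}f^{m+1}}{\int_{\mathbb R} f^{m+1}}>0.$$

**Remark.** In (b), $\theta\sim\sqrt{m\log(T^3/n)}$ when $m\gg\log T$, and $\theta\sim\log T$ when $m\ll\log T$. The logistic law arises because the widest bin on each side decides where growth stops, and these two maxima have independent Gumbel limits. In all three regimes $\Delta=O_p(n^{-1/2})$, so the inconsistency in (c) occurs with root-$n$ accurate quantiles.

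## 5 Examples

The following are calculations from the theorems; we report no simulations.

### 5.1 Choice of the Grid

| Order of $T$ | Worst-case expected regret | Regret at a fixed regular density, in probability |
|---|---|---|
| $n^{1/3}$ | $n^{-1/3}$ | at most $n^{-2/3}$ |
| $(n\log n)^{1/3}$ | $(n\log n)^{-1/3}$ | $n^{-2/3}(\log n)^{1/3}/\log\log n$ |
| $n^{1/2}$ | $n^{-1/4}(\log n)^{-1/2}$ | $n^{-1/2}/\log n$ |
| $n/\log n$ | $1/\log n$ | $1/\log^2n$ |
| $n$ | $1$ | does not tend to zero |

### 5.2 A Skewed Density

Let $f(y)$ be proportional to $e^{y/\sigma_-}$ for $y<0$ and to $e^{-y/\sigma_+}$ for $y\ge0$. The oracle leaves out tail probabilities $\alpha_\pm=\alpha\sigma_\pm/(\sigma_-+\sigma_+)$. Here $a=1/\alpha_-$ and $b=1/\alpha_+$, so in regime (b),
$$\theta(\hat u-\alpha_-)\Rightarrow\frac{\alpha_-\alpha_+}{\alpha}\Big(\Lambda+\log\frac{\sigma_-}{\sigma_+}\Big).$$
For a right-skewed density the limit has negative mean, so greedy growth overcorrects for skewness. In regime (c), $\pi_m=\alpha^{m+1}$. False seeds are thus rare for this peaked density. The densities that produce the term $1/m$ in (5) are nearly flat.

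## 6 Conclusion

Refining the quantile grid helps greedy CIR only up to a point. For empirical quantiles, that point is about $n^{1/3}$ bins. Finer grids preserve coverage, but they let extreme bin widths determine the interval, which slows convergence and eventually prevents it. Theorem 4.1 applies to any fitted model, whereas Theorems 4.2 and 4.3 concern empirical quantiles. Sharp rates for forests or neural networks would require the joint law of their bin probabilities and remain open.

## A Additional Theoretical Results

### A.1 Greedy Growth and the Proof of (3)

Let $d_t=p_t/w_t$ be the average density in bin $t$. Each bin contains a point where $f$ is at least its average, so Assumption 1 gives
$$d_t\ge\min\{d_i,d_j\}\qquad(i<t<j).\tag{7}$$

**Lemma A.1.** *Let $C_k$ consist of bins $l+1,\dots,r$.*

*(i) If $r<T$ and $l<t<s$, then $w_t\le\max_{s<i\le r+1}w_i$. The mirror statement holds if $l>0$.*

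*(ii) If the widths are distinct and $1\le j<s<j+k\le T$, then*
$$l<j\iff\max_{j\le t<s}w_t<\max_{s<t\le j+k}w_t.$$

*Proof.* When bin $t<s$ was added, it was preferred to a right neighbor with index in $(s,r+1]$. This proves (i). If $l<j$, then $r+1\le j+k$, and (i) gives the inequality in (ii). If $l\ge j$, then $r\ge j+k$, and the mirror of (i) gives the reverse inequality. ∎

*Proof of (3).* Let $C=C_k$ consist of bins $l+1,\dots,r$. By symmetry it suffices to consider a translate $J$ to the right. If $r=T$, then $P(J)-P(C)\le1-V_T\le\Delta$.

Otherwise put $\omega=\min\{d_s,d_{r+1}\}$. By (7), $d_t\ge\omega$ for $s\le t\le r+1$, so these bins have width at most $\mu_T/\omega$. Lemma A.1(i) extends this bound to all of $C$:
$$\omega w_t\le\mu_T\qquad(l<t\le r).\tag{8}$$
Since $|J|=|C|$,
$$P(J)-P(C)=\int_{C\setminus J}(\omega-f)+\int_{J\setminus C}(f-\omega).$$

*The first integral.* The set $C\setminus J$ consists of whole bins and at most one partial bin. By (8), the partial bin contributes at most $\mu_T$.

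A whole bin $t=l+j$ contributes $\omega w_t(1-d_t/\omega)$, which is positive only if $d_t<\omega$. In that case $t<s$, and (7) gives $d_i\le d_t$ for all $l<i\le t$. One of these $j$ bins has $p_i\ge\mu_j$. By (8), $d_t\ge d_i\ge\omega\mu_j/\mu_T$. Bin $l+j$ therefore contributes at most $\mu_T-\mu_j$.

*The second integral.* Partial bins and the tail beyond $\hat q_T$ contribute at most $2\mu_T+\Delta$. If $d_{r+1}<d_s$, then (7) gives $d_t\le\omega$ for all $t>r$, so whole bins contribute at most zero.

Otherwise $\omega=d_s$. By (7), we can list all bins as $t_1,\dots,t_T$ in nonincreasing order of $d_t$ so that every initial segment is a run. Among the first $j$, some bin $i$ has $p_i\le\nu_j$. The seed is narrowest, so $w_s\le w_i\le\nu_j/d_{t_j}$, and hence $\omega\ge d_{t_j}\nu_T/\nu_j$.

Bin $t_j$ thus contributes at most $p_{t_j}c_j$, where $c_j=1-\nu_T/\nu_j$. We have $1\ge c_1\ge\dots\ge c_T=0$ and $\sum_{i\le j}p_{t_i}\le j/T+2\Delta$. Summation by parts gives
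$$\sum_jp_{t_j}c_j\le\frac1T\sum_jc_j+2\Delta.$$

Adding the contributions and using $\mu_T\le1/T+2\Delta$ proves (3). ∎

### A.2 The Upper Bound in Theorem 4.2

Under Assumption 2, the widths are almost surely distinct, and the DKW inequality gives $\mathbb E\Delta\lesssim n^{-1/2}$. The representation of uniform spacings gives
$$p_t=G_t/S.$$
Here the $G_t$ are independent $\mathrm{Gamma}(m,1)$ variables, and $S\sim\mathrm{Gamma}(n+2,1)$ is independent of $(p_t)$. Let $H$ be the distribution function of $G_1$, let $\bar H=1-H$, and put
$$\kappa=\frac1m+\frac1{\sqrt{m\log T}}.$$

**Lemma A.2.** *Let $Z_t=G_t/m-1$ for all $t$, or $Z_t=-\log(G_t/m)$ for all $t$. Put $M_j=\min_W\max_{t\in W}Z_t$, over runs of $j$ bins. For $T\ge2$,*
$$\frac1T\sum_{j=1}^T\mathbb E(M_T-M_j)\lesssim\kappa.$$
*In particular, $\mathbb E(M_T-M_j)\lesssim\kappa T/j$, since $M_j$ is nondecreasing.*

*Proof.* Define $\psi$ by $\mathbb P(Z_1>\psi(v))=e^{-v}$. In both cases $Z_1$ has a log-concave density. Its survival function is then log-concave, so $\psi$ is concave. The Chernoff bound for the gamma law gives
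$$\mathbb P(|Z_1|\ge z)\le2\exp(-cm\min\{z,z^2\}),$$
and therefore
$$\mathbb EZ_1^2\lesssim1/m,\qquad|\psi(v)|\lesssim v/m+\sqrt{v/m}\quad(v\ge1).\tag{9}$$
For $v\ge2$, concavity now gives
$$\psi'(v)\le\frac{\psi(v)-\psi(1)}{v-1}\lesssim\frac1m+\frac1{\sqrt{mv}}.$$

Let $L(z)$ be the length of the longest run on which $Z_t\le z$. Since $M_j\le z$ exactly when $j\le L(z)$,
$$\sum_j(M_T-M_j)=\int L(z)\mathbf 1\{z<M_T\}\,dz.\tag{10}$$

Take $z=\psi(v)$ and $q=e^{-v}$. A maximal run begins at index 1 or just after an exceedance, so
$$\mathbb P(L(z)\ge j)\le(1+Tq)e^{-qj}.\tag{11}$$
Hence $\mathbb EL(z)\le(1+\log(1+Tq))/q$. Also $L(z)\le T$ and $\mathbb P(M_T>z)\le Tq$. Together these give
$$\frac1T\,\mathbb E\big[L(z)\mathbf 1\{z<M_T\}\big]\le\min\Big\{Tq,\frac{1+\log(1+Tq)}{Tq}\Big\}\le2e^{-|v-\log T|/2}.$$
After division by $T$, the expected part of (10) above $z_2=\psi(2)$ is at most a constant times
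$$\int_2^\infty\Big(\frac1m+\frac1{\sqrt{mv}}\Big)e^{-|v-\log T|/2}\,dv\lesssim\kappa.$$

The part below $z_2$ is at most $L(z_2)\max_t|Z_t-z_2|$. By (11), $\mathbb EL(z_2)^2\lesssim\log^2T$. By (9), $\mathbb E\max_t|Z_t-z_2|^2\lesssim T/m$. After division by $T$, Cauchy–Schwarz bounds its expectation by a constant times $\log T/\sqrt{mT}\lesssim\kappa$. ∎

With the first choice of $Z_t$, we have $S(\mu_T-\mu_j)=m(M_T-M_j)$. Independence of $S$ and $(p_t)$ gives
$$\mathbb E\sum_j(\mu_T-\mu_j)=\frac m{n+2}\sum_j\mathbb E(M_T-M_j)\lesssim\kappa.$$
With the second choice, $1-\nu_T/\nu_j\le\log(\nu_j/\nu_T)=M_T-M_j$. Since $n^{-1/2}\le\kappa$, taking expectations in (3) proves the upper bound in (5). ∎

### A.3 The Lower Bounds in Theorems 4.1 and 4.2

Put $\gamma=\beta/4$. We define two unimodal densities through $Q'$ on $(0,1)$.

- The *plateau* with parameter $\epsilon\in(0,1]$ has $Q'=1$ on $[\gamma,1-\gamma]$ and $Q'=1+\epsilon$ elsewhere.
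- The *peak* has $Q'(u)=\cosh(T(u-u_0))$, where $u_0=1/2+1/(4T)$.

All grids below lie in the support. For the plateau this implies $p_t\le w_t\le(1+\epsilon)p_t$.

**Lemma A.3.** *Let $T\ge T_0$, $k\in\mathcal K$ and $C=(\hat q_l,\hat q_{l+k}]$.*

*(i) For the plateau, suppose $\Delta\le\gamma/4$ and $\min\{l,T-l-k\}\le\gamma T/4$. Then $R(C)\ge\gamma\epsilon/4$.*

*(ii) For the peak, if $\Delta\le1/(8T)$, then $R(C)\gtrsim1/T$.*

*Proof.* (i) By symmetry, assume $l\le\gamma T/4$. Then $V_l\le\gamma/2$ and $1/2\le V_{l+k}\le1-2\gamma$. Shifting $C$ to the right by $\gamma/2$ gains probability $\gamma/2$ and loses $\gamma/(2+2\epsilon)$.

(ii) An interval with probability $p$ and midpoint $v$ on the probability scale has length
$$\frac2T\sinh(Tp/2)\cosh(T(v-u_0)).$$
For $C$, we have $1/2\le p\le1-\beta/2$, and $v$ is within $1/(8T)$ of a multiple of $1/(2T)$. Hence $T|v-u_0|\ge1/8$. Put $c=\log\cosh(1/8)$. Since $(\log\sinh)'\le2$ on $[1,\infty)$, the interval with probability $p+c/T$ and midpoint $u_0$ is no longer than $C$. ∎

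*Lower bound in (4).* The peak with exact quantiles gives the term $1/T$. For $\delta>0$, take the plateau with $\epsilon=\min\{1/2,T\delta\}$. Use exact quantiles, except that $\hat q_0=Q(\epsilon/T)$. Then $\Delta=\epsilon/T\le\delta$, and
$$w_1=(1-\epsilon^2)/T<1/T\le w_t\qquad(t>1).$$
The seed is bin 1, so Lemma A.3(i) applies to every $k\in\mathcal K$. ∎

*Lower bounds in (5) and (6).* We treat the three sources of error in turn. Note that $\mathbb P(\Delta>\gamma/4)\lesssim T^{-1/2}$, which is negligible once $T_0$ is large.

**Blocking bin.** Take the plateau with $\epsilon=\epsilon_1:=1/(\log T+\sqrt{m\log T})$, and define $g_1$ by $\bar H(g_1)=1/T$. By (9), with the first choice of $Z_t$,
$$\mathbb E[G_1-m\mid G_1>g_1]=m\int_0^\infty\psi(\log T+v)e^{-v}dv\lesssim1/\epsilon.$$
A change of variables and Jensen's inequality give
$$\bar H((1+\epsilon)g_1)=\mathbb E\big[(1+\epsilon)^me^{-\epsilon G_1};G_1>g_1\big]\ge\frac1T\exp\Big(-\frac{m\epsilon^2}2-\epsilon\,\mathbb E[G_1-m\mid G_1>g_1]\Big)\gtrsim\frac1T.$$

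Let $B=\{t:|t-T/2|\le\beta T/2\}$. With probability bounded below, every $t\notin B$ has $G_t\le g_1$ and at least two $t\in B$ have $G_t>(1+\epsilon)g_1$. On this event, for every choice of seed $s$, the widest bin $t^*$ other than $s$ lies in $B$.

If $t^*>s$, growth takes all of bins $1,\dots,t^*-1$ before $t^*$. Then $l_k=0$ for every $k\in\mathcal K$. If $t^*<s$, then likewise $l_k+k=T$. Lemma A.3(i) gives regret $\gtrsim\epsilon_1$ for all seeds and all $k\in\mathcal K$.

**False seed.** Take the plateau with $\epsilon=1/m$, and define $g_0$ by $H(g_0)=1/T$. A change of variables gives
$$H(g_0/(1+\epsilon))\ge(1+\epsilon)^{-m}H(g_0)\ge1/(eT).$$
With probability bounded below, some $t\le\gamma T/4$ has $G_t<g_0/(1+\epsilon)$, while every $t>\gamma T/4$ has $G_t>g_0$. Then $l_k<s\le\gamma T/4$, and Lemma A.3(i) gives regret $\gtrsim1/m$.

**Coarse grid.** If $m/T$ exceeds a large enough constant, Markov's inequality gives $\mathbb P(\Delta\le1/(8T))\ge1/2$. The peak then gives regret $\gtrsim1/T$ for all seeds. Otherwise $\epsilon_1\gtrsim1/T$, and the blocking example gives the same bound.

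If $m\ge\log T$, then $\epsilon_1\ge1/(2\sqrt{m\log T})$. If $m<\log T$, then $1/m\ge1/\sqrt{m\log T}$. The worst of the three examples therefore proves (5).

The first and third examples allow every seed and give regret $\gtrsim\max\{1/T,\epsilon_1\}$. If $T\le(n\log n)^{1/3}$, the first term proves (6). Otherwise $m\log T\le(n\log n)^{2/3}$, and the second term proves it. ∎

### A.4 Proof of Theorem 4.3

Constants may now depend on $f$ and $\alpha$. Put $k=\lceil\tau T\rceil$. Nesting gives $|l_{\hat k}-l_k|\le|\hat k-k|$, so
$$\hat u=l_k/T+O_p(T^{-1}+n^{-1/2}),\qquad P(C_{\hat k})=\tau+O_p(T^{-1}+n^{-1/2}).\tag{12}$$
Each $d_t$ lies between the extremes of $\phi$ on $[V_{t-1},V_t]$. By uniform continuity,
$$\max_t|d_t-\phi(t/T)|=o_p(1).\tag{13}$$

**Widths near the endpoints.** Let $h=\log(\lambda/\phi)$, so that $h(u_\pm)=0$, $h'(u_-)=-a$ and $h'(u_+)=b$. Choose $\eta>0$ so that $h$ is continuously differentiable within distance $2\eta$ of $u_\pm$, with $h'\le-a/2$ near $u_-$ and $h'\ge b/2$ near $u_+$. Uniformly over $t$ with $|t/T-u_\pm|\le\eta$,
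$$\log(\lambda Sw_t)=\log G_t+h(t/T)+O_p(T^{-1}+n^{-1/2}).\tag{14}$$
Call $t$ a *core* index if $u_-+\eta<t/T<u_+-\eta$. By (13), there is $c_0>0$ such that, with probability tending to one,
$$\log(\lambda Sw_t)\le\log G_t-2c_0\quad\text{for all core }t.\tag{15}$$

**The seed when $m\to\infty$.** By (13), there are constants $0<\lambda_1<\lambda_2$ and $c>0$ with the following property. With probability tending to one, every bin outside the core has $d_t\le\lambda_1$, and some run of $j=\lceil cT\rceil$ bins has $d_t\ge\lambda_2$. A seed outside the core would then force $\nu_T/\lambda_1\le w_s\le\nu_j/\lambda_2$. But Lemma A.2 gives $\mathbb E\log(\nu_j/\nu_T)\lesssim\kappa\to0$. Hence the seed is in the core with probability tending to one.

**Regret near the oracle.** Let $C=(z_-,z_+]$, where $F(z_\pm)=u_\pm+e_\pm$ and $e_\pm\to0$. The derivative of $P(C+y)$ is, almost everywhere,
$$D(y)=f(z_++y)-f(z_-+y).$$
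On a small fixed neighborhood of zero, $D$ is decreasing. By unimodality, it is nonnegative to the left of that neighborhood and nonpositive to the right. Also
$$D(0)=-\lambda(ae_-+be_+)+o(|e_-|+|e_+|),$$
and $D'(y)\to-\lambda^2(a+b)$ as $y,e_\pm\to0$. Integrating up to the zero of $D$ gives
$$R(C)=\frac{(ae_-+be_+)^2}{2(a+b)}+o(e_-^2+e_+^2).\tag{16}$$

**Part (a).** Here $m\gtrsim T^2$, so the errors in (12) and (14) are $O_p(1/T)$. Let $j=\lfloor u_-T\rfloor-K$ for a fixed integer $K\ge2$, and put $\zeta_t=\log(G_t/m)$. By (9), $\mathbb E\zeta_t^2\lesssim T^{-2}$. Also $j+k\le u_+T-K+1$. Markov's inequality and a union bound show that the following hold outside an event of probability $O(1/K+1/T)$:

- $\zeta_j\ge-aK/(4T)$;
- $\zeta_t\le\frac b4(u_+-t/T)$ for $(u_+-\eta)T\le t\le j+k$;
- $\zeta_t\le c_0$ for all core $t$.

By (14) and (15),
$$w_j>\frac m{\lambda S}>\max_{s<t\le j+k}w_t$$
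with probability tending to one as $T\to\infty$ and then $K\to\infty$. On this event Lemma A.1(ii) gives $l_k\ge j$. The mirror argument bounds $l_k$ from above, so $l_k=u_-T+O_p(1)$. Now apply (12) and (16).

**Part (b).** We first identify the scale. Define $\vartheta>0$ by $T\bar H(m+\vartheta)=\vartheta$, and put $g=m+\vartheta$.

If $\vartheta/\sqrt m$ stayed bounded along a subsequence, the central limit theorem would give $\vartheta\gtrsim T$ there. This contradicts $T/\sqrt m=(T^3/n)^{1/2}\to\infty$. So $\vartheta/\sqrt m\to\infty$, and Chebyshev's inequality gives $\vartheta/T=\bar H(g)\to0$. Eventually $\bar H(g)\ge1/T$, so (9) gives $\vartheta\lesssim\log T+\sqrt{m\log T}=o(\sqrt n)$. The errors in (12) and (14) are therefore $o_p(1/\vartheta)$.

The variable $\vartheta\log(G_1/g)$ has density
$$A\exp\{-y-g(e^{y/\vartheta}-1-y/\vartheta)\},\qquad A=\frac{g^me^{-g}}{\vartheta\,\Gamma(m)}.$$
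The exponential factor is at most $e^{-y}$, and it converges to $e^{-y}$ because $g/\vartheta^2\to0$. Dominated convergence on $(0,\infty)$ gives $A\sim\bar H(g)=\vartheta/T$. Integrating over $(y,\infty)$ then gives
$$\frac T\vartheta\bar H(ge^{y/\vartheta})\to e^{-y},\qquad\frac T\vartheta\bar H(ge^{y/\vartheta})\le2e^{-y}.\tag{17}$$
The convergence is locally uniform, and the bound holds for all $y$ once $T$ is large.

Put $\Psi(z)=z-m\log(1+z/m)$. Stirling's formula and $A\sim\vartheta/T$ give
$$\Psi(\vartheta)=\log(T/\sqrt m)-2\log(\vartheta/\sqrt m)+O(1).$$
Since $\Psi(\vartheta)\gtrsim\min\{\vartheta,\vartheta^2/m\}\ge\vartheta/\sqrt m\to\infty$, it follows that $\Psi(\vartheta)\sim\Psi(\theta)$. The function $\Psi$ is convex and increasing with $\Psi(0)=0$, so $\vartheta\sim\theta$.

We now compare the two sides. Fix $v\in\mathbb R$ and let $j=\lfloor T(u_-+v/\vartheta)\rfloor$. Let $N_-$ and $N_+$ be the maxima of
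$$\vartheta\{\log(G_t/g)+h(t/T)\}$$
over $j\le t\le(u_-+\eta)T$ and over $(u_+-\eta)T\le t\le j+k$, respectively. These maxima are independent.

On the left, the points $v_t=\vartheta(t/T-u_-)$ have mesh $\vartheta/T\to0$. The quantity $-\vartheta h(t/T)$ equals $av_t+o(1)$ for bounded $v_t$, and is at least $av_t/2$ for $v_t\ge0$. By (17), the probabilities that the individual terms of $N_-$ exceed $y$ tend uniformly to zero. Their sum is a dominated Riemann sum converging to
$$\int_v^\infty e^{-y-az}\,dz=e^{-y}e^{-av}/a.$$
Thus $e^{-N_-}$ converges to an exponential variable with rate $e^{-av}/a$. In the same way, $e^{-N_+}$ converges to one with rate $e^{bv}/b$.

Core bins do not affect the comparison. Indeed, (17) gives $\mathbb P(\max_tG_t>ge^{c_0})\le2\vartheta e^{-c_0\vartheta}\to0$. By (15), with probability tending to one, every core bin has $\vartheta\log(\lambda Sw_t/g)\le-c_0\vartheta$.

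The seed is in the core with probability tending to one, so Lemma A.1(ii) and (14) yield
$$\mathbb P(l_k<j)=\mathbb P(N_-<N_+)+o(1)\to\frac{e^{bv}/b}{e^{bv}/b+e^{-av}/a}=\frac1{1+(b/a)e^{-(a+b)v}}.$$
With (12), this is the first limit in (b). The second follows from (16), because $e_+-e_-=o_p(1/\theta)$.

**Part (c).** We first locate the seed, which minimizes $T(G_t/d_t)^m/m!$. For any $\epsilon>0$, (13) places every $d_t$ between $\phi_-(t/T)$ and $\phi_+(t/T)$ with probability tending to one, where $\phi_\pm=\max\{\phi\pm\epsilon,0\}$.

Replace $d_t$ by either deterministic bound, and use $H(y)\sim y^m/m!$ as $y\to0$. The minima over $t\le uT$ and over $t>uT$ then converge to independent exponential variables with rates $\int_0^u\phi_\pm^m$ and $\int_u^1\phi_\pm^m$. Letting $\epsilon\to0$ gives
$$\mathbb P(s\le uT)\to\int_0^u\phi^m\Big/\int_0^1\phi^m.$$
Equivalently, $s/T\Rightarrow F(\xi)$.

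Next, for each fixed $\epsilon\in(0,1)$, Lemma A.2 gives $S(\mu_T-\mu_{\lceil\epsilon T\rceil})=O_p(1)$. Since $S\mu_T=\max_tG_t\to\infty$ in probability,
$$\mu_{\lceil\epsilon T\rceil}/\mu_T\to1\quad\text{in probability}.\tag{18}$$

Put $u=l_k/T$, and consider the event $u+3\epsilon<\min\{s/T,u_-\}$. For large $T$, the first $\lceil\epsilon T\rceil$ bins of $C_k$ then lie left of the seed and have $\phi(t/T)\le\phi(u+2\epsilon)$. The bins $s,\dots,l_k+k+1$ have $t/T\in[u+3\epsilon,u_+]$, so they have $\phi(t/T)\ge\phi(u+3\epsilon)$. Lemma A.1(i) and (13) give
$$\frac{\mu_{\lceil\epsilon T\rceil}}{\mu_T}\le\frac{\phi(u+2\epsilon)}{\phi(u+3\epsilon)}+o_p(1).$$
By strict monotonicity and compactness, the ratio on the right is bounded away from one for $u\in[0,u_--3\epsilon]$. By (18), the event has probability tending to zero.

This argument and its mirror image give
$$l_k/T\ge\min\{s/T,u_-\}-o_p(1),\qquad l_k/T+\tau\le\max\{s/T,u_+\}+o_p(1).$$
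We also have $l_k<s\le l_k+k$. Hence $l_k/T=\Pi(s/T)+o_p(1)$, where $\Pi(v)$ is the point of $[v-\tau,v]$ nearest to $u_-$. By (12), $\hat u\Rightarrow\Pi(F(\xi))$ and $P(C_{\hat k})\to\tau$ in probability.

Finally, the length $Q(u+\tau)-Q(u)$ has derivative $1/\phi(u+\tau)-1/\phi(u)$. This is negative for $u<u_-$ and positive for $u>u_-$. So $u=\Pi(F(\xi))$ gives the shortest closed interval of probability $\tau$ that contains $\xi$. That interval is strictly longer than the oracle exactly when $\xi\notin[y_-,y_+]$, which has probability $\pi_m$. ∎
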